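\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\smin}{\sigma_{\min}}

\title{Game-to-Real Gap by Subtraction:\\
A Short Proof for Quadratic Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents plan with different models of a game, the cost that each
one incurs can differ from the cost it predicted. Ferguson, Maheshwari,
Wu, and Sastry call this difference the game-to-real gap. Their main
theorem gives an exact formula and an upper bound for it in quadratic
network games where the players share an interaction matrix $P$ with
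$(P+P^\top)/2\prec I$, and each predicts the joint action by applying
$(I-P)^{-1}$ to its own shock forecast. Their proof evaluates a line
integral in the space of forecast profiles. In this note, we prove the
full theorem with one subtraction and one norm estimate. A player's own
action is the same in the predicted and realized outcomes, so only
terms linear in the other players' actions survive. The same subtraction
covers players who also disagree about the network, provided each
conjectured matrix meets the condition above. Finally, a two-player
example shows that the bound of the theorem is attained.
\end{abstract}

\section{Introduction}
An agent that must commit to an action in advance can plan by solving a
game and carrying out its own part of the solution. If the other agents
have solved different games, their actions need not be the ones it
expected. It is then natural to ask how far the agent's cost will be
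from its prediction.

Ferguson, Maheshwari, Wu, and Sastry~\cite{FMWS} introduced the
\emph{game-to-real gap} to measure this error. For quadratic network
games with a common network and differing shock forecasts, their main
result~\cite[Theorem~1]{FMWS} expresses the gap through a pairwise
centrality matrix and bounds it in terms of the disagreement among the
forecasts. Their proof regards the realized cost as a function of all
the forecasts and integrates its gradient along a segment. It expands
the integrand by the chain rule, shows that one of the resulting terms
vanishes, and finds that the remainder is constant along the segment.

Several other works study play under inaccurate models. Meir and
Parkes~\cite{MP} bound the social cost of equilibria under biased costs,
and Zwillinger and San Clemente~\cite{ZS} examine the cost of solving a
slightly incorrect matrix game. More recently, Y{\i}ld{\i}r{\i}m,
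Collins, and Ferguson~\cite{YCF} give stability conditions for
predictive controllers built on different game models, and Zhu and
Han~\cite{ZH} compare the aggregate costs of Berk--Nash and Nash
equilibria in linear-quadratic network games. These works address
different questions, and we know of no earlier proof of the theorem
other than the original.

The closest precedent for our argument is in~\cite{FMWS} itself. The
Appendix of that paper evaluates the gap in two examples, each with
three players and scalar actions, by subtracting the two costs directly.
The reason this works is also familiar from polymatrix
games~\cite{Jan}: once a player's own action is fixed, the effects of
its opponents add up. We claim no novelty for that cancellation. Our
observation is that it proves the general theorem, so the path, the
derivatives, and the integral can all be dropped.

The contributions are as follows. Section~\ref{sec:shock} gives the
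short proof of both parts of the theorem (Theorem~\ref{thm:main}), under
the original hypotheses and without using any result of~\cite{FMWS}.
Section~\ref{sec:both} applies the same subtraction when the players
disagree about both the shock and the network
(Proposition~\ref{prop:both}). Both results use the matrix condition and
the prediction rule of~\cite{FMWS}, recalled in
Assumption~\ref{as:main}. Section~\ref{sec:ex} shows that the bound in
Theorem~\ref{thm:main} is attained, and that a companion
result~\cite[Proposition~3]{FMWS} needs a change of sign and an
additional factor.

\section{Modeling the Gap}
Let $N=\{1,\dots,n\}$ be the set of players. Player $i$ chooses
$u_i\in\R^{m_i}$, and a joint action is $u=(u_1,\dots,u_n)\in\R^m$,
where $m=\sum_i m_i$. For $A\in\R^{m\times m}$, we write $A_{i,j}$ for
its blocks and $A_{i,-}$ for its $i$th block row, so that
$A_{i,-}x=(Ax)_i$. The symbol $\|\cdot\|$ stands for the Euclidean norm
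and the matrix norm it induces, and $\smin$ for the least singular
value.

Each player $j$ has its own model of the game, whose ingredients carry
the superscript $(j)$. From this model it predicts a joint action
$u^{(j)}$ and then plays the component $u_j^{(j)}$. As in~\cite{FMWS},
a player's model is correct about that player's own cost $J_j$.

\begin{definition}[\cite{FMWS}]
The \emph{realized joint action} is
$u^\circ=(u_1^{(1)},\dots,u_n^{(n)})$, and the \emph{game-to-real gap}
of player $i$ is
\[
  \Delta_i=J_i(u^\circ)-J_i(u^{(i)}).
\]
\end{definition}

\section{Evaluating the Gap in Network Games}
\subsection{Setup: Quadratic Network Games}
An interaction matrix $P\in\R^{m\times m}$ and a shock $\eps\in\R^m$
define the costs
\begin{equation}\label{eq:cost}
  J_i(u)=\tfrac12u_i^\top u_i-u_i^\top(P_{i,-}u+\eps_i).
\end{equation}
The model of player $j$ is a pair $(P^{(j)},\eps^{(j)})$. The true cost
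of player $i$ is thus \eqref{eq:cost} with $P=P^{(i)}$ and
$\eps=\eps^{(i)}$. We keep the conventions
of~\cite[Assumption~1 and Eq.~(2)]{FMWS}.

\begin{assumption}\label{as:main}
For each $j\in N$, we have $(P^{(j)}+P^{(j)\top})/2\prec I$, and player
$j$ predicts
\begin{equation}\label{eq:pred}
  u^{(j)}=L^{(j)}\eps^{(j)},\qquad L^{(j)}=(I-P^{(j)})^{-1}.
\end{equation}
\end{assumption}

The inverse exists because $x^\top(I-P^{(j)})x>0$ for $x\ne0$. Rule
\eqref{eq:pred} is the usual equilibrium formula for network games
(cf.~\cite{BCZ}). Indeed, if the diagonal blocks of $P$ vanish,
completing the square in \eqref{eq:cost} shows that the unique best
response of player $i$ is $P_{i,-}u+\eps_i$. The Nash condition is then
$u=Pu+\eps$. The proofs below allow arbitrary diagonal blocks; see
Remark~\ref{rem:diag}.

\subsection{Exact characterization by subtraction}
\subsubsection{Heterogeneous Shocks}\label{sec:shock}
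Suppose first that all players use the same matrix $P$, and write
$L=(I-P)^{-1}$.

\begin{definition}[\cite{FMWS}]
The \emph{Shock Misspecification Centrality} of the pair $(i,j)$ is
$\mathcal B_{i,j}=L_{i,-}^\top P_{i,j}L_{j,-}$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{FMWS}}]\label{thm:main}
Let the players share a matrix $P$ with $(P+P^\top)/2\prec I$, and let
each player $j$ predict $u^{(j)}=L\eps^{(j)}$ from a forecast
$\eps^{(j)}\in\R^m$. Then, for every $i\in N$,
\begin{equation}\label{eq:formula}
  \Delta_i=\sum_{j\ne i}\eps^{(i)\top}\mathcal B_{i,j}
  (\eps^{(i)}-\eps^{(j)}).
\end{equation}
If also $\|\eps^{(i)}-\eps^{(j)}\|\le\delta$ for all $j\in N$, then
\begin{equation}\label{eq:bound}
  |\Delta_i|\le
  \frac{\delta\,\|\eps^{(i)}\|\sum_{j\ne i}\|P_{i,j}\|}
       {\smin(I-P)^2}.
\end{equation}
\end{theorem}

\begin{proof}
The joint actions $u^\circ$ and $u^{(i)}$ have the same $i$th block.
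When we subtract their costs, the terms of \eqref{eq:cost} that involve
only $u_i$ therefore cancel, leaving
\begin{align}
  \Delta_i
  &=\sum_{j\ne i}u_i^{(i)\top}P_{i,j}\,(u_j^{(i)}-u_j^{(j)})
    \label{eq:sub}\\
  &=\sum_{j\ne i}(L_{i,-}\eps^{(i)})^\top P_{i,j}\,
    L_{j,-}(\eps^{(i)}-\eps^{(j)}).\label{eq:terms}
\end{align}
This is \eqref{eq:formula}. With $\sigma=\smin(I-P)$, we have
$\|L_{k,-}x\|\le\|Lx\|\le\|x\|/\sigma$ for all $k$ and $x$. By
Cauchy--Schwarz, the $j$th term of \eqref{eq:terms} has absolute value
at most $(\|\eps^{(i)}\|/\sigma)\,\|P_{i,j}\|\,(\delta/\sigma)$, which
gives \eqref{eq:bound}.
\end{proof}

The two equalities \eqref{eq:sub}--\eqref{eq:terms} replace the whole
line-integral argument of~\cite{FMWS}; the closing norm estimate is
essentially the one used there. They also explain the three factors of
$\mathcal B_{i,j}$. The factor $L_{j,-}$ turns a disagreement in
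forecasts into player $i$'s error about the action of $j$. The factor
$P_{i,j}$ carries this error across the edge to $i$, and
$L_{i,-}^\top$ pairs it with the action that $i$ has committed to.

\begin{remark}\label{rem:diag}
When some $P_{k,k}\ne0$, rule \eqref{eq:pred} need not give a Nash
equilibrium of \eqref{eq:cost}. In that case the theorem, both here and
in~\cite{FMWS}, has to be read as a statement about \eqref{eq:pred}. For
example, take scalar actions,
$P=\left[\begin{smallmatrix}1/4&1\\0&0\end{smallmatrix}\right]$,
$\eps^{(1)}=(0,1)$, and $\eps^{(2)}=0$. Rule \eqref{eq:pred} gives
$u^{(1)}=(4/3,1)$ and $\Delta_1=4/3$, in agreement with
\eqref{eq:formula}. Nash predictions would give $u^{(1)}=(2,1)$ and
$\Delta_1=2$.
\end{remark}

\subsubsection{Heterogeneous Networks and Shocks}\label{sec:both}
Two more line integrals are used in~\cite{FMWS} for conjectured networks
that are scalar multiples of one matrix. For a common shock, that paper
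also remarks, without proof, that the restriction to scalar multiples can
be lifted. Since \eqref{eq:sub} does not depend on how the predictions
were formed, it handles all of these cases at once. Write
$\sigma_j=\smin(I-P^{(j)})$.

\begin{proposition}\label{prop:both}
Under Assumption~\ref{as:main}, for every $i\in N$,
\begin{equation}\label{eq:general}
  \Delta_i=\sum_{j\ne i}(L^{(i)}_{i,-}\eps^{(i)})^\top
  P^{(i)}_{i,j}\,L^{(j)}_{j,-}\,d_{ij},
\end{equation}
where
\[
  d_{ij}=\eps^{(i)}-\eps^{(j)}+(P^{(i)}-P^{(j)})L^{(i)}\eps^{(i)}.
\]
If also $\|\eps^{(i)}-\eps^{(j)}\|\le\delta_s$ and
$\|P^{(i)}-P^{(j)}\|\le\delta_g$ for all $j\in N$, then
\begin{equation}\label{eq:genbound}
  |\Delta_i|\le\frac{\|\eps^{(i)}\|}{\sigma_i}
  \Big(\delta_s+\delta_g\frac{\|\eps^{(i)}\|}{\sigma_i}\Big)
  \sum_{j\ne i}\frac{\|P^{(i)}_{i,j}\|}{\sigma_j}.
\end{equation}
\end{proposition}

\begin{proof}
The same cancellation gives \eqref{eq:sub} with $P^{(i)}$ in place of
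$P$. Subtracting the equations $(I-P^{(k)})u^{(k)}=\eps^{(k)}$ for
$k=i$ and $k=j$ yields
\begin{equation}\label{eq:res}
  (I-P^{(j)})(u^{(i)}-u^{(j)})=d_{ij}.
\end{equation}
Hence $u_j^{(i)}-u_j^{(j)}=L^{(j)}_{j,-}d_{ij}$, which proves
\eqref{eq:general}. For \eqref{eq:genbound}, estimate each term using
$\|L^{(k)}_{k,-}\|\le\|L^{(k)}\|=1/\sigma_k$ and
$\|d_{ij}\|\le\delta_s+\delta_g\|\eps^{(i)}\|/\sigma_i$.
\end{proof}

Equation \eqref{eq:res} is the standard perturbation identity for linear
systems. Forms of it appear in the proofs
of~\cite[Proposition~3]{FMWS} and~\cite[Proposition~2]{ZH}.

\begin{remark}\label{rem:sign}
The setting of~\cite[Proposition~3]{FMWS} has a common shock $\eps$ and
$P^{(j)}=\alpha^{(j)}P$ with $\alpha^{(j)}>0$. The matrices $P$,
$L^{(i)}$, and $L^{(j)}$ then commute, and \eqref{eq:general} becomes
$\Delta_i=-\sum_{j\ne i}\eps^\top\mathcal C_{i,j}\eps$, where
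\[
  \mathcal C_{i,j}=(L^{(i)}_{i,-})^\top(P^{(j)}-P^{(i)})_{i,j}
  (L^{(i)}P^{(i)}L^{(j)})_{j,-}
\]
is the centrality matrix of~\cite[Definition~5]{FMWS}. If
$|\alpha^{(i)}-\alpha^{(j)}|\le\delta$ for all $j$, then
\eqref{eq:genbound} with $\delta_s=0$ and $\delta_g=\delta\|P\|$ gives
\begin{equation}\label{eq:scaled}
  |\Delta_i|\le\|\eps\|^2\sum_{j\ne i}
  \frac{\delta\,\alpha^{(i)}\|P\|\,\|P_{i,j}\|}{\sigma_i^2\sigma_j}.
\end{equation}
The statement in the arXiv version of~\cite{FMWS} lacks the minus sign
and the factor $\|\eps\|^2$. The second example below shows that both
are needed. Their main theorem is unaffected.
\end{remark}

\subsection{Examples}\label{sec:ex}
Both examples have two players, scalar actions, and zero diagonal
entries, so all predictions are Nash equilibria of the conjectured
games.

\subsubsection{Equality in the Shock Bound}
Fix $p,r,\delta>0$ and let
$P=\left[\begin{smallmatrix}0&p\\-p&0\end{smallmatrix}\right]$. Then
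$P+P^\top=0$, and $I-P$ multiplies the length of every vector by
$\sigma=\sqrt{1+p^2}$. Choose $\eps^{(k)}=(I-P)u^{(k)}$, where
\[
  u^{(1)}=(r,0)/\sigma,\qquad u^{(2)}=(r,-\delta)/\sigma.
\]
We have $\|\eps^{(1)}\|=r$ and $\|\eps^{(1)}-\eps^{(2)}\|=\delta$. By
\eqref{eq:sub}, $\Delta_1=\delta rp/\sigma^2$, so \eqref{eq:bound} holds
with equality.

\subsubsection{Misaligned Networks}
Let $P=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
$\alpha^{(1)}=1/2$, $\alpha^{(2)}=1/3$, and $\eps=(2,2)$. Then
$u^{(1)}=(4,4)$, $u^{(2)}=(3,3)$, and $u^\circ=(4,3)$. Since
$J_1(u)=u_1^2/2-u_1(u_2/2+2)$, the gap is $\Delta_1=-6-(-8)=2$. On the
other hand, $\eps^\top\mathcal C_{1,2}\eps=4\cdot(-1/6)\cdot3=-2$, which
confirms the sign in Remark~\ref{rem:sign}. With $\delta=1/6$,
$\sigma_1=1/2$, and $\sigma_2=2/3$, the sum in \eqref{eq:scaled} equals
$1/2<\Delta_1$. The factor $\|\eps\|^2$ therefore cannot be omitted.

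\section{Conclusion}
The exact formula of~\cite{FMWS} for heterogeneous shock forecasts rests
on two facts: a player carries out the action it predicted for itself,
and its cost is affine in the actions of the others. Subtracting the two
costs gives the formula, and estimating its terms gives the bound.
Identity \eqref{eq:sub} holds for any predictions, so it may also be a
useful starting point for constrained network games and for other
solution concepts.

\end{document}
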